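\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ba{{\bar a}}
\def\bb{{\bar b}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\rem}{\medskip\noindent{\bf Remarks.}}

\begin{document}

\title{On Sparse Recovery under Restricted Orthogonality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how small the restricted orthogonality constant
$\theta_{a,b}$ of a matrix with unit columns must be for $\ell_1$
minimization to recover every $k$-sparse signal, when no restricted
isometry condition is imposed. The sharp threshold is determined, as
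$k\to\infty$, for all positive ratios $a/k$ and $b/k$. In particular,
$\theta_{k,k}\le 2/(3\sqrt3)$ is sufficient for every $k$, and no larger
constant is. Two transitions occur. For small blocks the threshold is
exactly $\sqrt{ab}/(2k-1)$, which is also the threshold for
identifiability. When $a=b$ this agreement ends at about $2k/3$. At the
other extreme, the threshold stops increasing with $a/k$ at a finite
point. For $b=k$ its final value is $5/(6\sqrt3)$. Error bounds under the
same conditions are given for bounded and for Gaussian noise.
\end{abstract}

\section{Introduction}

A basic task in compressed sensing and in high dimensional regression is
to reconstruct a sparse vector $\beta\in\R^p$ from
\begin{equation}\label{model}
y=F\beta+z,
\end{equation}
where $F$ is a known real $n\times p$ matrix with few rows and $z$ is an
error. When $z=0$ the standard convex method is
\[
(P)\qquad \min\|\gamma\|_1\quad\mbox{subject to}\quad F\gamma=y .
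\]
With noise, the equation is replaced by a bound on $\|y-F\gamma\|_2$ or,
as in the Dantzig selector \cite{CT07}, on $\|F^T(y-F\gamma)\|_\infty$.

Many guarantees for these methods combine a restricted isometry constant
$\delta$ with a restricted orthogonality constant $\theta$. (Definitions
are in Section \ref{sec:prelim}.) Cand\`es and Tao \cite{CT05,CT07} used
$\delta_k+\theta_{k,k}+\theta_{k,2k}<1$ and $\delta_{2k}+\theta_{k,2k}<1$.
Cai, Xu and Zhang \cite{CXZ} weakened this to
$\delta_{1.5k}+\theta_{k,1.5k}<1$, and Cai, Wang and Xu \cite{CWXshift}
replaced $1.5$ by $1.25$. Cai and Zhang \cite{CZroc} reached the sharp
condition $\delta_k+\theta_{k,k}<1$. The conditions involving only
$\delta$ are also understood. The sharp bound on $\delta_{tk}$ is
$\sqrt{(t-1)/t}$ for $t\ge4/3$ and $t/(4-t)$ for $t<4/3$; see
\cite{CZsharp,CZpoly,DG,ZL}.

Conditions involving only $\theta$ make sense once the columns of $F$
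have unit length, and we assume this throughout. (Some normalization is
necessary, since $\theta$ does not detect a zero column.) One such
condition is classical. As noted in \cite{CXZ}, the coherence $M$ of $F$
equals $\theta_{1,1}$, so the mutual incoherence condition reads
\begin{equation}\label{mip}
\theta_{1,1}<\frac1{2k-1}.
\end{equation}
It guarantees recovery \cite{DE,GN}, and at equality two $k$-sparse
signals may give the same data \cite{CWXoracle}. This suggests a question.
{\it What is the sharp condition on $\theta_{a,b}$ alone, for arbitrary
block sizes $a$ and $b$?}

To be precise, let $\Theta_k(a,b)$ be the infimum of $\theta_{a,b}$ over
all matrices with unit columns for which some $k$-sparse $\beta$ is not
the unique solution of $(P)$ with $y=F\beta$. By symmetry we may take
$a\ge b$. Our main result is that
\begin{equation}\label{main}
\Theta_k(a,b)\longrightarrow
\Theta(\ba,\bb)=\sqrt{\min\{D(\ba,\bb),\Psi(\bb)\}}
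\qquad\mbox{as } k\to\infty,\ \frac ak\to\ba,\ \frac bk\to\bb ,
\end{equation}
for all $\ba\ge\bb>0$. The functions $D$ and $\Psi$ are explicit, and
they come from two different families of extremal matrices. In addition,
for every $k\ge2$ and $a+b\le2k$, we show that (\ref{mip}) extends to
\[
\Theta_k(a,b)=\frac{\sqrt{ab}}{2k-1}
\quad\mbox{if and only if}\quad (k-1)a\le(2k-1)(k-b).
\]

The closest earlier results are the following. The family of conditions
in \cite{CZroc} covers the case in which one block has size one, because
$\delta_1=0$. Bandeira, Fickus, Mixon and Wong \cite{BFMW}, following
Bourgain et al.\ \cite{BDFKK}, proved that $\delta_{2k}\le2\theta_{k,k}$
for unit columns. With \cite{CZpoly} this shows that
$\theta_{k,k}<1/(2\sqrt2)$ is sufficient. Conversions of this kind work
for all block sizes (see (\ref{lift}) and Proposition \ref{prop:delta}).
Applied to $\delta_k+\theta_{k,k}<1$, they give the right answer when
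$a+b\le k$. The table compares $\Theta$, for larger blocks, with the
better of the values obtained by converting that condition and the sharp
bounds on $\delta_{tk}$.

\begin{center}
\begin{tabular}{c|c|l}
$(\ba,\bb)$ & by conversion & sharp threshold $\Theta(\ba,\bb)$\\ \hline
$(2/3,2/3)$ & $0.286$ & $1/3\approx0.333$\\
$(1,1/2)$ & $0.293$ & $\sqrt2/4\approx0.354$\\
$(1,1)$ & $0.354$ & $2/(3\sqrt3)\approx0.385$\\
$(3/2,1)$ & $0.379$ & $((10+7\sqrt7)/162)^{1/2}\approx0.420$\\
$(2,1)$ & $0.385$ & $3^{-3/4}\approx0.439$\\
$(\ba,1)$, $\ba\ge7$ & $0.385$ & $5/(6\sqrt3)\approx0.481$
\end{tabular}
\end{center}

Our argument rests on the fact that $I-F^TF$ has zero diagonal. A null
vector of $F$ can therefore be tested by a random pair of vectors with
disjoint supports, one of which is an unbiased estimate of the null
vector. The work lies in choosing the sampling probabilities and in
showing that nothing is lost.

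The rest of the article has four parts and an appendix. Section
\ref{sec:prelim} defines $\Theta$ and develops the inequalities we need.
Section \ref{sec:noiseless} gives the sufficient conditions. Section
\ref{sec:sharp} proves that they are sharp and relates them to mutual
incoherence. Section \ref{sec:noise} deals with noise. Three technical
proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$. For $v\in\R^p$ and an index set $S$, the vector $v_S$
agrees with $v$ on $S$ and vanishes elsewhere. We write $v_{\max(k)}=v_S$
when $S$ indexes $k$ entries of largest modulus, and
$v_{-\max(k)}=v-v_{\max(k)}$. The spectral norm of a matrix is
$\|\cdot\|$. Put
\[
A=I-F^TF .
\]
This matrix is symmetric with zero diagonal. The constant $\delta_j$ is
the maximum of $|\langle v,Av\rangle|$ over $j$-sparse unit vectors. The
constant $\theta_{a,b}$ is the maximum of
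$|\langle Fu,Fv\rangle|=|\langle u,Av\rangle|$ over unit vectors $u,v$
with disjoint supports of sizes at most $a$ and $b$. Replacing $F$ by its
direct sum with an identity matrix changes none of these constants, so $p$
may be assumed large.

\begin{prop}\label{prop:cs}
Let $v$ be $b$-sparse and let $w$ be supported on a set $T$ disjoint from
the support of $v$. If $0<\mu_i\le1$ for $i\in T$ and $\sum_T\mu_i\le a$,
then
\[
|\langle w,Av\rangle|\le
\theta_{a,b}\|v\|_2\Big(\sum_{i\in T}w_i^2/\mu_i\Big)^{1/2}.
\]
\end{prop}

\pf{Proposition \ref{prop:cs}}
The sum $\sum_T\mu_i(Av)_i^2$ is at most the sum of the $a$ largest
numbers $(Av)_i^2$, $i\in T$, hence at most $\theta_{a,b}^2\|v\|_2^2$. Now
apply the Cauchy--Schwarz inequality. \qed

\medskip
This is a weighted form of a lemma in \cite{CZroc}. The infimum over $\mu$
of the last factor is the support norm of \cite{AFS}. Constant weights,
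used on each side in turn, give the square root lifting inequality of
\cite{CXZ,CWXshift}:
\begin{equation}\label{lift}
\theta_{a',b'}\le\sqrt{\max(1,a'/a)\max(1,b'/b)}\;\theta_{a,b}.
\end{equation}
The next statement is proved by the averaging argument of
\cite[Lemma 11]{BFMW}. For $a=b=1$ it is the bound $\delta_j\le(j-1)M$
used in \cite{CXZ}.

\begin{prop}\label{prop:delta}
If $j\ge a+b$, then $\delta_j\le(j-1)\theta_{a,b}/\sqrt{ab}$.
\end{prop}

\pf{Proposition \ref{prop:delta}}
Let $v$ be a unit vector supported in a set of size $j$. Choose disjoint
subsets $I,J$ of this set, of sizes $a,b$, uniformly at random. Then
$\E\langle v_I,Av_J\rangle=\frac{ab}{j(j-1)}\langle v,Av\rangle$, while
$\E\|v_I\|_2\|v_J\|_2\le\sqrt{ab}/j$. \qed

\medskip
We also need a decoupling inequality, in the spirit of Bourgain and
Tzafriri \cite{BT}, with unequal probabilities. Call a pair of nonnegative
vectors $(\mu,\nu)$ {\it admissible for $h$} if $\mu_i>0$ whenever
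$h_i\ne0$ and
\[
\mu_i+\nu_i\le1\ \mbox{ for all } i,\qquad
\sum_i\mu_i\le a,\qquad \sum_i\nu_i\le b .
\]
Write $\nu h$ for the entrywise product, and set
\[
\|h\|_{1/\mu}^2=\sum_{h_i\ne0}\frac{h_i^2}{\mu_i},\qquad
\|h\|_\nu^2=\sum_i\nu_ih_i^2,\qquad
\omega_b=1+\frac1{2\sqrt b}+\frac1b .
\]

\begin{prop}\label{prop:dec}
If $a\ge b$ and $(\mu,\nu)$ is admissible for $h$, then
\[
|\langle h,A(\nu h)\rangle|\le
\omega_b\,\theta_{a,b}\|h\|_{1/\mu}\|h\|_\nu .
\]
\end{prop}

\pf{Proposition \ref{prop:dec}}
Independently for each $i$, put $i$ in $I$ with probability $\mu_i$, in
$J$ with probability $\nu_i$, and otherwise in neither. Let
$u_i=h_i/\mu_i$ on $I$ and $u_i=0$ elsewhere. Since $A$ has zero diagonal,
$\E\langle u,Ah_J\rangle=\langle h,A(\nu h)\rangle$. By (\ref{lift}) and
the Cauchy--Schwarz inequality, the modulus of this number is at most
\[
\theta_{a,b}\big(\E\max(1,|I|/a)\|u\|_2^2\big)^{1/2}
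\big(\E\max(1,|J|/b)\|h_J\|_2^2\big)^{1/2}.
\]
Given $i\in I$, we have $|I|=1+X$, where $X$ has mean and variance at most
$a$. The conditional mean of $\max(1,|I|/a)$ is therefore at most
$1+1/a+\E(X-\E X)_+/a\le\omega_a$. So the first expectation is at most
$\omega_a\|h\|_{1/\mu}^2$. Likewise the second is at most
$\omega_b\|h\|_\nu^2$. Finally $\omega_a\le\omega_b$. \qed

\subsection*{The threshold function}

Let $\ba\ge\bb>0$ be real. The derivative of $s(1-s)(\ba-s)$ is a convex
quadratic, positive at $0$ and negative at $1/2$ and at $\ba/2$. Its
smaller root
\[
s_0=\tfrac13\big(1+\ba-\sqrt{1-\ba+\ba^2}\big)
\]
thus satisfies $0<s_0<\min(1,\ba)/2$. Define
\begin{equation}\label{rs}
(r,s)=\left\{\begin{array}{lll}
(\bb,\ \ba/2) & \mbox{if } \bb\le1-\ba/2 & \mbox{(Case I)},\\
(\bb,\ 1-\bb) & \mbox{if } 1-\ba/2<\bb\le1-s_0 & \mbox{(Case II)},\\
(1-s_0,\ s_0) & \mbox{if } \bb>1-s_0 & \mbox{(Case III)},
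\end{array}\right.
\end{equation}
and put
\[
g=\ba-s,\qquad D(\ba,\bb)=\frac{rsg}{\ba}=\frac r{1/s+1/g}.
\]
We always have $0<s\le g$, $r\le\bb$ and $r+s\le1$. In Cases II and III,
$r+s=1$, $s<g$, and the sign of the derivative above gives
\begin{equation}\label{sign}
r(g-s)\le sg,\qquad\mbox{with equality in Case III.}
\end{equation}

Next let $q_0=(3-\sqrt5)/4<1/5$. On $(0,q_0)$ the function
$L(q)=2q(1-q)^2$ increases from $0$ to $1/4$. Put
\begin{equation}\label{B}
B(q)=\min_{t:\ t(1-t)>L(q)}
\left\{t+\frac{q^2(1-2q)}{t-L(q)/(1-t)}\right\}.
\end{equation}
The expression in braces is strictly convex in $t$, tends to infinity at
both ends of its domain, and increases with $q$. Hence $B$ is continuous
and strictly increasing. It tends to $0$ as $q\to0$ (take $t=3q$). It
tends to $\infty$ as $q\to q_0$, because the denominator is at most
$(1/4-L)/L$. We may therefore define
\[
\Psi(\bb)=L\big(B^{-1}(\bb)\big),\qquad
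\Theta(\ba,\bb)=\sqrt{\min\{D(\ba,\bb),\Psi(\bb)\}} .
\]
The function $\Theta$ is continuous and smaller than $1/2$.

Three numbers attached to $\bb$ will be used later. They are
$q=B^{-1}(\bb)$, the minimizer $t$ in (\ref{B}), and $x_*=q/(\bb-t)$. With
$\Psi=\Psi(\bb)$, the equation $B(q)=\bb$ and stationarity in $t$ read
\begin{equation}\label{stat}
t-\frac\Psi{1-t}=x_*q(1-2q),\qquad
1-\frac\Psi{(1-t)^2}=x_*^2(1-2q).
\end{equation}
Since $t(1-t)>\Psi>q(1-q)$, we have $q<t<1-q$. Since
$1-\Psi/(1-q)^2=1-2q$, the second equation then gives $0<x_*<1$.

The role of $\Theta$ is explained by the following inequality, which is
proved in the Appendix.

\begin{prop}\label{prop:weights}
Let $a\ge b$, and let $h\ne0$ satisfy
$\|h_{-\max(k)}\|_1\le\|h_{\max(k)}\|_1$. Then some pair $(\mu,\nu)$
admissible for $h$ satisfies
\[
\Theta(a/k,b/k)\,\|h\|_{1/\mu}\le\|h\|_\nu .
\]
\end{prop}

\rem
\begin{enumerate}
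\item For $q=1/6$ the minimum in (\ref{B}) is attained at $t=1/2$ and
equals $1$. So $\Psi(1)=25/108$ and $x_*=1/3$. The last four rows of the
table follow from this and Case III.
\item As $\ba\to\infty$, $D(\ba,\bb)$ tends to the maximum of $r(1-r)$
over $r\le\bb$. This limit exceeds $\Psi(\bb)$, because $\Psi<t(1-t)$ and
$t<\bb$. So for every $\bb$ the threshold is constant in $\ba$ from some
finite point on.
\end{enumerate}

\section{Recovery without Noise}\label{sec:noiseless}

Suppose $\|\hat\beta\|_1\le\|\beta\|_1$ and let $h=\hat\beta-\beta$. If
$T$ indexes the $k$ largest entries of $\beta$, the triangle inequality
gives $\|h_{T^c}\|_1\le\|h_T\|_1+2\|\beta_{T^c}\|_1$. Therefore
\begin{equation}\label{cone}
\|h_{-\max(k)}\|_1\le\|h_{\max(k)}\|_1+\xi
\end{equation}
with $\xi=2\|\beta_{-\max(k)}\|_1$. We say that $F$ is
{\it $(C,j)$-stable} if, for all $h\in\R^p$ and $\xi\ge0$, (\ref{cone})
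implies
\begin{equation}\label{stable}
\|h\|_2\le C\big(\|(F^TFh)_{\max(j)}\|_2+\xi/\sqrt k\big).
\end{equation}
In that case every solution of $(P)$ with $y=F\beta$ satisfies
$\|\hat\beta-\beta\|_2\le2Ck^{-1/2}\|\beta_{-\max(k)}\|_1$. In particular,
all $k$-sparse signals are recovered exactly.

Our first condition applies to all block sizes.

\begin{thm}\label{thm:general}
Let $a\ge b$ and $\Theta=\Theta(a/k,b/k)$. If
$\omega_b\theta_{a,b}<\Theta$, then $F$ is $(C,b)$-stable with
$C=1/(\Theta-\omega_b\theta_{a,b})$.
\end{thm}

\pf{Theorem \ref{thm:general}}
Let $h\ne0$ satisfy (\ref{cone}). Form $h'$ by taking the moduli of the
entries of $h$ and adding $\xi/k$ to the $k$ largest. Proposition
\ref{prop:weights} applies to $h'$. The resulting pair $(\mu,\nu)$ is also
admissible for $h$, and
\begin{equation}\label{g1}
\Theta\|h\|_{1/\mu}\le\Theta\|h'\|_{1/\mu}\le\|h'\|_\nu
\le\|h\|_\nu+\xi/\sqrt k .
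\end{equation}
Let $f=F^TFh$. As $\nu_i\le1$ and $\sum\nu_i\le b$, we have
$\|f\|_\nu\le\|f_{\max(b)}\|_2$. By Proposition \ref{prop:dec},
\[
\|h\|_\nu^2=\langle h,A(\nu h)\rangle+\langle f,\nu h\rangle
\le\|h\|_\nu\big(\omega_b\theta_{a,b}\|h\|_{1/\mu}+\|f_{\max(b)}\|_2\big).
\]
Together with (\ref{g1}) this gives
$(\Theta-\omega_b\theta_{a,b})\|h\|_{1/\mu}\le
\|f_{\max(b)}\|_2+\xi/\sqrt k$. Since $\|h\|_2\le\|h\|_{1/\mu}$, the
theorem follows. \qed

\medskip
The factor $\omega_b$ tends to $1$ as $b$ grows. For moderate block sizes
it can be avoided altogether by sampling a set of fixed size.

\begin{thm}\label{thm:finite}
Let $k_1$ be an integer and $k_2,k_3$ real numbers with $1\le k_1\le b$,
$0<k_2\le k-k_1$, $0<k_3\le k$ and $k_2+k_3\le a$. If
\[
\theta_{a,b}<\Gamma:=
\left(\frac{k_1}{(k-1)^2/k_2+k^2/k_3}\right)^{1/2},
\]
then $F$ is $(C,k)$-stable with $C=\sqrt2\,\Gamma/(\Gamma-\theta_{a,b})$.
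\end{thm}

\pf{Theorem \ref{thm:finite}}
Let $h\ne0$ satisfy (\ref{cone}), let $S$ index its $k$ largest entries,
and put $H=\|h_S\|_2$ and $H'=H+\xi/\sqrt k$. Then
\begin{equation}\label{tail}
\|h_{S^c}\|_\infty\le H'/\sqrt k,\qquad \|h_{S^c}\|_1\le\sqrt k\,H' .
\end{equation}
Choose $J\subset S$ of size $k_1$ uniformly at random and set
\[
w=\frac{k-1}{k-k_1}\,h_{S\setminus J}+h_{S^c}.
\]
For distinct $i,j\in S$, the event $\{i\notin J,\ j\in J\}$ has
probability $\frac{k_1(k-k_1)}{k(k-1)}$. Since $A$ has zero diagonal, it
follows that
\[
\E\langle w,Ah_J\rangle=\frac{k_1}k\langle h,Ah_S\rangle .
\]
Take $\mu_i=k_2/(k-k_1)$ on $S\setminus J$, and
$\mu_i=k_3|h_i|/(\sqrt kH')$ on the support of $h_{S^c}$. By (\ref{tail}),
these weights are at most $1$ and their sum is at most $a$. Moreover
\[
\E\sum_i\frac{w_i^2}{\mu_i}\le
\frac{(k-1)^2H^2}{k_2k}+\frac{kH'^2}{k_3}\le\frac{k_1H'^2}{k\Gamma^2},
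\qquad \E\|h_J\|_2^2=\frac{k_1H^2}k .
\]
Proposition \ref{prop:cs} and the Cauchy--Schwarz inequality now give
$\langle h,Ah_S\rangle\le\theta_{a,b}HH'/\Gamma$. On the other hand,
$\langle h,Ah_S\rangle\ge H^2-H\|(F^TFh)_{\max(k)}\|_2$. Hence
\[
(1-\theta_{a,b}/\Gamma)H'\le\|(F^TFh)_{\max(k)}\|_2+\xi/\sqrt k .
\]
Finally $\|h\|_2^2\le2H'^2$ by (\ref{tail}). \qed

\begin{cor}\label{cor}
For every $k\ge2$, each of the following implies the hypothesis of Theorem
\ref{thm:finite}, and hence exact recovery of all $k$-sparse signals.
\begin{enumerate}
\item $\theta_{a,b}<\sqrt{ab}/(2k-1)$, where $(k-1)a\le(2k-1)(k-b)$.
\item $\theta_{k,k}\le2/(3\sqrt3)$.
\end{enumerate}
\end{cor}

\pf{Corollary \ref{cor}}
For the first part take $k_1=b$, $k_2=\frac{a(k-1)}{2k-1}$ and
$k_3=\frac{ak}{2k-1}$. The assumption says that $k_2\le k-b$. It also
forces $a\le2k-1$, so $k_3\le k$. One finds $\Gamma=\sqrt{ab}/(2k-1)$.

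For the second part let $k_1=k_3$ be the integer nearest to $2k/3$, and
let $k_2=k-k_1$. Then
\[
\Gamma^2=\frac{k_1^2(k-k_1)}{k^3-(2k-1)k_1}
=\frac4{27}\cdot\frac{4k^3-(3k_1-2k)^2(3k_1+k)}{4k^3-4(2k-1)k_1}.
\]
This exceeds $4/27$, because $|3k_1-2k|\le1$ and $3k_1+k<4(2k-1)k_1$. \qed

\medskip\noindent{\bf Remark.}
For $k=1$, exact recovery under the second condition follows from
(\ref{mip}).

\section{Sharpness of the Conditions}\label{sec:sharp}

We now construct matrices for which recovery fails. As in
\cite{DG,CZpoly}, the null vectors are piecewise constant. Here the
diagonal of the Gram matrix is prescribed, and the correlations inside and
between two blocks must be balanced.

\begin{prop}\label{prop:block}
Let $N\ge2$, $x>0$ and $Nx\le k$. Suppose $c_{12}=c_{21}>0$ and
$c_{11},c_{22}\ge-1$ satisfy
\begin{equation}\label{eig}
(k-1)c_{11}+Nxc_{12}=1,\qquad kc_{12}+(N-1)xc_{22}=x .
\end{equation}
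Split $k+N$ indices into a first block of size $k$ and a second of size
$N$. Let $A$ have zero diagonal, and off-diagonal entries $c_{ij}$ between
blocks $i$ and $j$. Then $I-A=F^TF$ for a matrix $F$ with unit columns for
which $(P)$ fails to recover some $k$-sparse signal uniquely.
\end{prop}

\pf{Proposition \ref{prop:block}}
On vectors supported in block $i$ with sum zero, $I-A$ acts as the scalar
$1+c_{ii}\ge0$. The orthogonal complement of these vectors is the plane of
block-constant vectors. There $I-A$ annihilates
$({\bf 1}_k,x{\bf 1}_N)$ by (\ref{eig}), and its quadratic form at
$({\bf 1}_k,0)$ is $kNxc_{12}>0$. So $I-A$ is positive semidefinite and
$F$ exists. The vectors $\beta=({\bf 1}_k,0)$ and $(0,-x{\bf 1}_N)$ have
the same image, and the second has $\ell_1$ norm $Nx\le\|\beta\|_1$. \qed

\medskip
Suppose disjoint sets $I$ and $J$ meet block $i$ in $s_i$ and $r_i$
indices respectively. The submatrix $A_{I,J}$ is block-constant, so
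\begin{equation}\label{sub}
\|A_{I,J}\|=\big\|\big(c_{ij}\sqrt{s_ir_j}\big)_{i,j=1,2}\big\| .
\end{equation}
The constant $\theta_{a,b}$ is the largest of these norms with $|I|\le a$
and $|J|\le b$. The next two lemmas bound this maximum for our two
families. Their proofs are in the Appendix.

For $c,c'>0$ let
\[
Z(c,c')=\begin{pmatrix}c\sqrt{s_1r_1}&c'\sqrt{s_1r_2}\\
c'\sqrt{s_2r_1}&-c'\sqrt{s_2r_2}\end{pmatrix}.
\]
Its squared Frobenius norm and its determinant satisfy
\begin{equation}\label{frob}
\begin{aligned}
\|Z\|_{\rm Fr}^2&=c'^2(s_1+s_2)(r_1+r_2)+(c^2-c'^2)s_1r_1,\\
|\det Z|&=c'(c+c')\sqrt{s_1s_2r_1r_2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:D}
Let $\ba\ge\bb>0$, with $r,s$ as in (\ref{rs}) and $g=\ba-s$. If the real
numbers $s_i,r_i\ge0$ satisfy $s_1+s_2=\ba$, $r_1+r_2=\bb$ and
$s_1+r_1\le1$, then $\|Z(g,s)\|^2\le\ba rsg=\ba^2D(\ba,\bb)$.
\end{lemma}

\begin{lemma}\label{lem:Psi}
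Let $\bb>0$, with $\Psi,q,t,x_*$ as in (\ref{stat}). Put
\[
\kappa=\frac\Psi{(1-t)(1-q)},\qquad
e=\frac{(1,\sqrt{x_*})^T}{\sqrt{1+x_*}},\qquad
K=\kappa I+(1-\kappa)ee^T .
\]
Then $0<\kappa<1$. If $Q={\rm diag}(\nu_1,\nu_2)$ with $0\le\nu_i\le1$ and
$\nu_1+\nu_2/x_*\le\bb$, then
\[
\|(I-Q)^{1/2}KQ^{1/2}\|^2\le\Psi .
\]
\end{lemma}

\begin{thm}\label{thm:sharp}
Let $k\to\infty$, and let $a\ge b$ be integers with $a/k\to\ba$ and
$b/k\to\bb$, where $0<\bb\le\ba<\infty$. Then
$\Theta_k(a,b)\to\Theta(\ba,\bb)$.
\end{thm}

\pf{Theorem \ref{thm:sharp}}
Theorem \ref{thm:general} gives
$\Theta_k(a,b)\ge\Theta(a/k,b/k)/\omega_b$, and the right side tends to
$\Theta(\ba,\bb)$. It remains to prove two upper bounds.

{\it First family.} Fix $k,a,b$, and let $c,c'>0$ satisfy
$(k-1)c+kc'=1$. In Proposition \ref{prop:block} take $x=k/N$, $c_{11}=c$
and $c_{12}=c'$, with $c_{22}$ determined by (\ref{eig}). As $N\to\infty$
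we have $c_{22}\to-c'>-1$. For large $N$, any $I$ and $J$ can be enlarged
to sizes exactly $a$ and $b$. So (\ref{sub}) gives
\begin{equation}\label{first}
\Theta_k(a,b)\le\max\|Z(c,c')\|,
\end{equation}
where the maximum is over the nonnegative integers with $s_1+s_2=a$,
$r_1+r_2=b$ and $s_1+r_1\le k$. Now take the numbers $s,g$ belonging to
$(a/k,b/k)$, and let $(c,c')=(g,s)/(a-g)$. After dividing $s_i$ and $r_i$
by $k$, Lemma \ref{lem:D} yields
\begin{equation}\label{upperD}
\Theta_k(a,b)\le\frac a{a-g}\sqrt{D(a/k,b/k)}
\le\frac k{k-1}\sqrt{D(a/k,b/k)} .
\end{equation}

{\it Second family.} Let $x=x_*$ and $K$ belong to $\bb$. Take
$N=\lfloor k/x\rfloor$ and $c_{12}=K_{12}\sqrt x/k$, and determine
$c_{11},c_{22}$ by (\ref{eig}). Since $Ke=e$, as $k\to\infty$ we have
\[
kc_{11}\to K_{11},\qquad \sqrt{kN}\,c_{12}\to K_{12},\qquad
Nc_{22}\to K_{22}.
\]
In particular Proposition \ref{prop:block} applies for large $k$. Let $J$,
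with $|J|\le b$, occupy fractions $\nu_1,\nu_2$ of the two blocks. Then
$\nu_1+\nu_2N/k\le b/k$. The norm (\ref{sub}) is at most its value at
$I=J^c$, which is $\|(I-Q)^{1/2}KQ^{1/2}\|+o(1)$ uniformly in $J$. By
Lemma \ref{lem:Psi} and compactness,
$\limsup\Theta_k(a,b)\le\sqrt{\Psi(\bb)}$. \qed

\rem
\begin{enumerate}
\item For $a=b=k$ we have $s=1/3$ and $g=2/3$. Corollary \ref{cor} and
(\ref{upperD}) give, for every $k\ge2$,
\[
\frac2{3\sqrt3}<\Theta_k(k,k)\le\frac2{3\sqrt3}\cdot\frac{3k}{3k-2}.
\]
In the example, two columns in the support of $\beta$ have inner product
$-2/(3k-2)$. A column inside and a column outside have inner product
$-1/(3k-2)$, and two columns outside have inner product close to
$+1/(3k-2)$.
\item The two families fail in different ways. In the first, the competing
solution is spread over arbitrarily many coordinates. In the second it has
about $k/x_*$ entries, which is $3k$ when $b=k$.
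\end{enumerate}

\subsection*{Comparison with mutual incoherence}

Let $a+b\le2k$. By Proposition \ref{prop:delta}, the condition
$\theta_{a,b}<\sqrt{ab}/(2k-1)$ gives $\delta_{2k}<1$, so distinct
$k$-sparse signals produce distinct data. The regular simplex used in
\cite{CWXoracle,CWXnew} shows that this is sharp. It is the case $N=k$,
$x=1$, $c_{ij}=1/(2k-1)$ of Proposition \ref{prop:block}, and it has
$\theta_{a,b}=\sqrt{ab}/(2k-1)$.

Thus $\sqrt{ab}/(2k-1)$ is the threshold for identifiability. For
coherence, $\ell_1$ minimization works all the way up to this threshold.
The next theorem finds all block sizes with this property.

\begin{thm}\label{thm:mip}
Let $a\ge b$ and $a+b\le2k$. Then $\Theta_k(a,b)\le\sqrt{ab}/(2k-1)$, with
equality if and only if
\begin{equation}\label{range}
(k-1)a\le(2k-1)(k-b).
\end{equation}
\end{thm}

\pf{Theorem \ref{thm:mip}}
The simplex gives the inequality, and Corollary \ref{cor} gives equality
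under (\ref{range}). Suppose (\ref{range}) fails. Since $b\le k$, this
implies $a+b>k$. Apply (\ref{first}) with
\[
c=\frac1{2k-1}+k\varepsilon,\qquad c'=\frac1{2k-1}-(k-1)\varepsilon .
\]
There are finitely many choices of $s_i,r_i$. It suffices to show for each
of them that $\|Z\|^2<ab/(2k-1)^2$ for all small $\varepsilon>0$.

At $\varepsilon=0$, (\ref{frob}) gives $\|Z\|_{\rm Fr}^2=ab/(2k-1)^2$. If
$s_1s_2r_1r_2\ne0$, then $Z$ has rank two, so $\|Z\|<\|Z\|_{\rm Fr}$ and
the claim follows by continuity. Otherwise $s_1r_1=0$, or $r_1=b$, or
$s_1=a$. In each case $s_1r_1\le b(k-b)$, because $s_1+r_1\le k$ and
$a(k-a)\le b(k-b)$. The derivative of $\|Z\|_{\rm Fr}^2$ at
$\varepsilon=0$ is then
\[
\frac2{2k-1}\big((2k-1)s_1r_1-(k-1)ab\big)<0,
\]
and the claim follows again. \qed

\medskip\noindent{\bf Remark.}
For $a=b$, condition (\ref{range}) is $a\le k(2k-1)/(3k-2)$. Outside the
range (\ref{range}) our results determine $\Theta_k(a,b)$ asymptotically.
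We do not claim an exact value there for fixed $k$.

\section{Recovery in Bounded and Gaussian Noise}\label{sec:noise}

No stronger assumption is needed when $z\ne0$ in (\ref{model}). Let
$\hat\beta^{\ell_2}$ minimize $\|\gamma\|_1$ subject to
$\|y-F\gamma\|_2\le\eta$, and let $\hat\beta^{DS}$ minimize it subject to
$\|F^T(y-F\gamma)\|_\infty\le\lambda$.

\begin{thm}\label{thm:noise}
Assume the hypothesis of Theorem \ref{thm:general} or of Theorem
\ref{thm:finite}, and let $(C,j)$ be the pair given there. Let
$\beta\in\R^p$ be arbitrary. If $\|z\|_2\le\epsilon\le\eta$, then
\[
\|\hat\beta^{\ell_2}-\beta\|_2\le
\sqrt2\,C(\eta+\epsilon)+2Ck^{-1/2}\|\beta_{-\max(k)}\|_1 .
\]
If $\|F^Tz\|_\infty\le\lambda$, then
\begin{equation}\label{ds}
\|\hat\beta^{DS}-\beta\|_2\le
2C\sqrt j\,\lambda+2Ck^{-1/2}\|\beta_{-\max(k)}\|_1 .
\end{equation}
If $z\sim N(0,\sigma^2I_n)$ and $\lambda=\sigma\sqrt{2\log p}$, then
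(\ref{ds}) holds with probability at least $1-1/\sqrt{\pi\log p}$.
\end{thm}

\pf{Theorem \ref{thm:noise}}
We first check that $\delta_j<1$. In Theorem \ref{thm:general},
Proposition \ref{prop:delta} gives
$\delta_b\le\delta_{2b}\le2\theta_{b,b}<2\Theta<1$. In Theorem
\ref{thm:finite}, the same proposition with block sizes
$\lceil k_2\rceil$ and $k_1$ gives
$\delta_k\le(k-1)\theta_{a,b}/\sqrt{k_1k_2}\le\theta_{a,b}/\Gamma<1$.

In both programs $\beta$ is feasible, so the error $h$ satisfies
(\ref{cone}) with $\xi=2\|\beta_{-\max(k)}\|_1$. For the first program,
\[
\|(F^TFh)_{\max(j)}\|_2\le\sqrt{1+\delta_j}\,\|Fh\|_2
\le\sqrt2(\eta+\epsilon).
\]
For the second, $\|(F^TFh)_{\max(j)}\|_2\le2\sqrt j\,\lambda$. Both bounds
now follow from (\ref{stable}). In the Gaussian case each entry of $F^Tz$
is $N(0,\sigma^2)$, and its modulus exceeds $\lambda$ with probability at
most $1/(p\sqrt{\pi\log p})$. A union bound finishes the proof. \qed

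\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:weights}.}
Put $\ba=a/k$, $\bb=b/k$ and $\Lambda=\Theta(\ba,\bb)^2$. We first treat a
tail whose entries all have the same size $x$, and then average over $x$.

\medskip\noindent{\bf Claim.} {\it For every $x\in(0,1]$ there are
$s_1,s_2>0$ and $r_1,r_2\ge0$ with
\[
s_1+r_1\le1,\qquad s_2+r_2\le1/x,\qquad s_1+s_2\le\ba,\qquad r_1+r_2\le\bb
\]
such that $G:=r_1+x^2r_2-\Lambda(1/s_1+1/s_2)\ge0$.}

\medskip
If $g\le1/x$, take $(s_1,s_2,r_1,r_2)=(s,g,r,0)$ and use $\Lambda\le D$.

Suppose $g>1/x$. Then $g>1$, so we are not in Case I, and
\begin{equation}\label{room}
1+1/x<1+g=\ba+r\le\ba+\bb .
\end{equation}
Let $R=\bb-t=q/x_*$ and $v=\min(Rx,1/2)$. Consider the point
\[
(s_1,s_2,r_1,r_2)=\big(1-t,\ (1-v)/x,\ t,\ v/x\big).
\]
It satisfies all the constraints except possibly $s_1+s_2\le\ba$. By
$\Lambda\le\Psi$ and (\ref{stat}),
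\[
G\ge\frac{q^2(1-2q)}R+x\Big(v-\frac\Psi{1-v}\Big).
\]
If $v=1/2$, both terms are positive. Otherwise $x=v/R$, and the second
term equals $\phi(v)/R$ with $\phi(v)=v^2-\Psi v/(1-v)$. The derivative
$\phi'(v)$ has the sign of $2v(1-v)^2-\Psi$. Now $2v(1-v)^2$ increases on
$[0,1/3]$ and is at least $1/4$ on $[1/3,1/2]$. So the minimum of $\phi$
on $[0,1/2]$ is $\phi(q)=-q^2(1-2q)$, and again $G\ge0$.

If $s_1+s_2>\ba$ at this point, move along the segment toward
$(\frac12,\frac1{2x},\frac12,\frac1{2x})$. At that endpoint
$G=(1+x)(\frac12-2\Lambda)>0$, and $s_1+s_2<\ba$ by (\ref{room}). Since
$G$ is concave, it is nonnegative on the segment. Also $s_1+r_1=1$ and
$s_2+r_2=1/x$ on the segment. Stop where $s_1+s_2=\ba$. There
$r_1+r_2=1+1/x-\ba<\bb$ by (\ref{room}). This proves the Claim.

\medskip
Let $S$ index the $k$ largest entries of $h$, and scale $h$ so that
$\|h_S\|_2^2=k$. Let $T$ be the support of $h_{S^c}$ and put $x_i=|h_i|$
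for $i\in T$. Then $x_i\le1$ and $\sum_Tx_i\le\|h_S\|_1\le k$. Put
$x_0=k-\sum_Tx_i$, and let $s_1^i,s_2^i,r_1^i,r_2^i$ be given by the Claim
for $x=x_i$. On $S$ use the constant weights
\[
\mu_0=\frac1k\Big(x_0s+\sum_{i\in T}x_is_1^i\Big),\qquad
\nu_0=\frac1k\Big(x_0r+\sum_{i\in T}x_ir_1^i\Big).
\]
On $T$ use $\mu_i=x_is_2^i$ and $\nu_i=x_ir_2^i$, and elsewhere use zero.
The constraints in the Claim show that $(\mu,\nu)$ is admissible. By
convexity of the reciprocal,
\begin{align*}
\|h\|_\nu^2-\Lambda\|h\|_{1/\mu}^2
&=k\Big(\nu_0-\frac\Lambda{\mu_0}\Big)
+\sum_{i\in T}x_i\Big(x_i^2r_2^i-\frac\Lambda{s_2^i}\Big)\\
&\ge x_0\Big(r-\frac\Lambda s\Big)
+\sum_{i\in T}x_i\Big(r_1^i+x_i^2r_2^i-\frac\Lambda{s_1^i}
-\frac\Lambda{s_2^i}\Big).
\end{align*}
The first term is nonnegative since $\Lambda\le D\le rs$. The others are
nonnegative by the Claim. \qed

\pf{Lemma \ref{lem:D}}
Write $Z=Z(g,s)$. By (\ref{frob}),
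\begin{equation}\label{frob2}
\|Z\|_{\rm Fr}^2=\ba\big(s^2\bb+(g-s)s_1r_1\big).
\end{equation}
Put $d=s_1-s$, so that $s_2=g-d$. Multiplying out gives
\[
rsg\,I-\frac1{\ba}Z^TZ=
\begin{pmatrix}X&-sd\sqrt{r_1r_2}\\-sd\sqrt{r_1r_2}&Y\end{pmatrix},
\]
where
\[
X=rsg-r_1\big(sg+d(g-s)\big),\qquad Y=s(rg-sr_2).
\]
It is enough to show either that (\ref{frob2}) is at most $\ba rsg$, or
that
\begin{equation}\label{psd}
X\ge0,\qquad Y\ge0,\qquad XY\ge s^2d^2r_1r_2 .
\end{equation}

{\it Case I.} Here $g=s$ and $r=\bb$, so (\ref{frob2}) equals $\ba rsg$.

{\it Case II.} Here $r=\bb=1-s$. If $s_1r_1\le rs$, then (\ref{frob2}) is
at most $\ba rsg$. So assume $s_1r_1>rs$. Since $r_1\le r$, we have
$s_1>s$. Since $s_1(1-s_1)\ge s_1r_1>s(1-s)$, we also have $s_1<r$.

Exchanging $s_1$ and $r_1$, with $s_2$ and $r_2$ adjusted, therefore
preserves the constraints. It also preserves (\ref{frob2}). If $s_1>r_1$,
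it does not increase $|\det Z|$, because
\[
(\ba-s_1)(\bb-r_1)-(\ba-r_1)(\bb-s_1)=(\ba-\bb)(s_1-r_1)\ge0 .
\]
Hence it does not decrease $\|Z\|$. We may thus assume $s_1\le r_1$, and
so $s<s_1\le1/2$.

As $r\le\ba=g+s\le2g$, we get $0<d\le(r-s)/2\le g/2\le g^2/r$. Also
$d\le1-r_1-s=r_2$. By (\ref{sign}) and $s\le g$,
\[
X\ge sgr_2-r_1r_2\frac{sg}r=\frac{sgr_2^2}r,\qquad Y\ge sgr_1 .
\]
Thus $XY\ge s^2r_1r_2\cdot r_2g^2/r\ge s^2r_1r_2d^2$, which is (\ref{psd}).

{\it Case III.} Now $sg=r(g-s)$. We have $r_1\le1-s_1=r-d$ and
$r+d\ge r-s>0$. Therefore
\[
X=(g-s)\big(r^2-r_1(r+d)\big)\ge(g-s)d^2 .
\]
The nonnegative numbers $r_2$ and $r_1+g-s$ have sum $\bb+g-s\le2g$, so
their product is at most $g^2$. Therefore
\[
(g-s)Y=s^2\big(g^2-r_2(g-s)\big)\ge s^2r_1r_2 .
\]
These two inequalities give (\ref{psd}). \qed

\pf{Lemma \ref{lem:Psi}}
By (\ref{stat}), $\Psi/(1-t)^2<1$. Hence
$\kappa^2<\Psi/(1-q)^2=2q<1$, and
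\[
t=x_*q(1-2q)+\frac\Psi{1-t}<\frac18+\sqrt\Psi<\frac58 .
\]
Since $q<1/5$, it follows that
\begin{equation}\label{kappa}
4\Psi=4(1-t)(1-q)\kappa>\kappa .
\end{equation}
Let $\sigma_1\ge\sigma_2$ be the singular values of
$V=(I-Q)^{1/2}KQ^{1/2}$. Then $\sigma_2^2\le|\det V|\le\kappa/4<\Psi$. So
it suffices to prove that
\[
\Phi:=16(\Psi-\sigma_1^2)(\Psi-\sigma_2^2)\ge0 .
\]
Put $m=1/x_*>1$. The point $\nu^*=(t,q)$ lies on the boundary line
$\nu_1+m\nu_2=\bb$. We study $\Phi$ at this point first, and then
globally.

\medskip
{\it Step 1.} At $\nu=\nu^*$ we claim that
\begin{equation}\label{sing}
KQe=\Psi(I-Q)^{-1}e .
\end{equation}
Both sides have the same inner product with $e$. This follows from $Ke=e$,
the first equation of (\ref{stat}), and $\Psi/(1-q)-q=q(1-2q)$. Next,
divide the $i$th coordinate of each side by $e_i$ and subtract the second
result from the first. The left side gives $\kappa(t-q)$. The right side
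gives $\Psi/(1-t)-\Psi/(1-q)$, which is the same. These two linear
functionals are independent, so (\ref{sing}) holds.

By (\ref{sing}) and $Ke=e$, the vectors $Q^{1/2}e$ and $(I-Q)^{-1/2}e$ are
right and left singular vectors of $V$ for the singular value $\sqrt\Psi$.
Their squared lengths are $e^TQe$ and $e^TQe/\Psi$. As $\sigma_2^2<\Psi$,
this singular value is $\sigma_1$ and it is simple. The perturbation
formula for a simple singular value gives
\[
\frac{\partial\log\sigma_1^2}{\partial\nu_i}(\nu^*)
=\frac{e_i^2}{e^TQe}\Big(1-\frac\Psi{(1-\nu_i^*)^2}\Big).
\]
By (\ref{stat}), this gradient is a positive multiple of $(x_*^2,x_*)$,
hence of $(1,m)$.

Change variables to $u_i=1-2\nu_i$, and let $u^*$ correspond to $\nu^*$.
We have shown that $\Phi(u^*)=0$ and that $\nabla_u\Phi(u^*)$ is a
positive multiple of $(1,m)$. The constraint becomes
\[
u_1+mu_2\ge\ell:=u_1^*+mu_2^* .
\]
Here $u_2^*>0$, and $u_1^*+u_2^*>0$ because $t<1-q$. So $\ell>0$.

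\medskip
{\it Step 2.} Expanding
$\Phi=16\Psi^2-16\Psi\|V\|_{\rm Fr}^2+16(\det V)^2$ gives
\begin{align*}
\Phi={}&16\Psi^2-4\Psi\big(K_{11}^2(1-u_1^2)+K_{22}^2(1-u_2^2)
+2K_{12}^2(1-u_1u_2)\big)\\
&+\kappa^2(1-u_1^2)(1-u_2^2).
\end{align*}
Put $\zeta=u_1^*u_2^*$, and let $W$ be the symmetric matrix with
\[
W_{ii}=4\Psi K_{ii}^2-\kappa^2,\qquad W_{12}=4\Psi K_{12}^2+\kappa^2\zeta .
\]
Since $\Phi(u^*)=0$, the expansion can be rewritten as
\begin{equation}\label{sos}
\Phi(u)=u^TWu-u^{*T}Wu^*+\kappa^2(u_1u_2-\zeta)^2 .
\end{equation}
By Step 1, $Wu^*$ is a positive multiple of $(1,m)$. Hence
$u^{*T}Wu^*>0$, and the vector $w=(m,-1)^T$ satisfies $w^TWu^*=0$.

We next show that $w^TWw>0$. Since $x_*<1$, we have
$K_{11}\ge(1+\kappa)/2$ and $0<K_{12}\le(1-\kappa)/2$. So
$K_{11}^2-K_{12}^2\ge\kappa$. By (\ref{kappa}),
$W_{11}\ge4\Psi\kappa-\kappa^2>0$. Using
$4\Psi=\kappa(1+u_1^*)(1+u_2^*)$, we also get
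\[
W_{11}-W_{12}\ge4\Psi\kappa-\kappa^2(1+\zeta)=\kappa^2(u_1^*+u_2^*)>0 .
\]
Thus $(Ww)_1=mW_{11}-W_{12}>0$. As $Ww$ is orthogonal to $u^*$,
\[
w^TWw=m(Ww)_1-(Ww)_2=\frac{\ell}{u_2^*}\,(Ww)_1>0 .
\]

Finally, write a feasible point as $u=\tau u^*+\tau'w$. Then
$\tau=(u_1+mu_2)/\ell\ge1$, and (\ref{sos}) gives
\[
\Phi(u)\ge(\tau^2-1)\,u^{*T}Wu^*+\tau'^2\,w^TWw\ge0 . \qed
\]

\begin{thebibliography}{99}

\bibitem{AFS} A. Argyriou, R. Foygel and N. Srebro, Sparse prediction with
the $k$-support norm, {\it Adv. Neural Inf. Process. Syst.}, 25 (2012).

\bibitem{BFMW} A. S. Bandeira, M. Fickus, D. G. Mixon and P. Wong, The
road to deterministic matrices with the restricted isometry property,
{\it J. Fourier Anal. Appl.}, 19 (2013), 1123--1149.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and
D. Kutzarova, Explicit constructions of RIP matrices and related problems,
{\it Duke Math. J.}, 159 (2011), 145--185.

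\bibitem{BT} J. Bourgain and L. Tzafriri, Invertibility of ``large''
submatrices with applications to the geometry of Banach spaces and
harmonic analysis, {\it Israel J. Math.}, 57 (1987), 137--224.

\bibitem{CWXshift} T. Cai, L. Wang and G. Xu, Shifting inequality and
recovery of sparse signals, {\it IEEE Trans. Signal Process.}, 58 (2010),
1300--1308.

\bibitem{CWXoracle} T. Cai, L. Wang and G. Xu, Stable recovery of sparse
signals and an oracle inequality, {\it IEEE Trans. Inf. Theory}, 56
(2010), 3516--3522.

\bibitem{CWXnew} T. Cai, L. Wang and G. Xu, New bounds for restricted
isometry constants, {\it IEEE Trans. Inf. Theory}, 56 (2010), 4388--4394.

\bibitem{CXZ} T. Cai, G. Xu and J. Zhang, On recovery of sparse signals
via $\ell_1$ minimization, {\it IEEE Trans. Inf. Theory}, 55 (2009),
3388--3397.

\bibitem{CZsharp} T. Cai and A. Zhang, Sharp RIP bound for sparse signal
and low-rank matrix recovery, {\it Appl. Comput. Harmon. Anal.}, 35
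(2013), 74--93.

\bibitem{CZroc} T. Cai and A. Zhang, Compressed sensing and affine rank
minimization under restricted isometry, {\it IEEE Trans. Signal Process.},
61 (2013), 3279--3290.

\bibitem{CZpoly} T. Cai and A. Zhang, Sparse representation of a polytope
and recovery of sparse signals and low-rank matrices, {\it IEEE Trans.
Inf. Theory}, 60 (2014), 122--132.

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming,
{\it IEEE Trans. Inf. Theory}, 51 (2005), 4203--4215.

\bibitem{CT07} E. J. Cand\`es and T. Tao, The Dantzig selector:
statistical estimation when $p$ is much larger than $n$, {\it Ann.
Statist.}, 35 (2007), 2313--2351.

\bibitem{DG} M. E. Davies and R. Gribonval, Restricted isometry constants
where $\ell^p$ sparse recovery can fail for $0<p\le1$, {\it IEEE Trans.
Inf. Theory}, 55 (2009), 2203--2214.

\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in
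general (nonorthogonal) dictionaries via $\ell^1$ minimization, {\it Proc.
Natl. Acad. Sci. USA}, 100 (2003), 2197--2202.

\bibitem{GN} R. Gribonval and M. Nielsen, Sparse representations in unions
of bases, {\it IEEE Trans. Inf. Theory}, 49 (2003), 3320--3325.

\bibitem{ZL} R. Zhang and S. Li, A proof of conjecture on restricted
isometry property constants $\delta_{tk}$ $(0<t<4/3)$, {\it IEEE Trans.
Inf. Theory}, 64 (2018), 1699--1705.

\end{thebibliography}

\end{document}
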